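# SUCCESSIVE APPROXIMATIONS WITH LOGARITHMIC DEPENDENCE ON THE HORIZON: A QUASI-POLYNOMIAL ENLARGEMENT OF MARKOV DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** From the transition probabilities of an ordinary Markov decision chain of size $n$ and a number $H\ge2$, we construct a branching Markov decision chain of size $(n\log H)^{O(\log n)}$. Its states, actions and transition rates do not depend on the rewards. Suppose the rewards are at most one in absolute value and every stationary policy has expected lifetime at most $H$, as happens with discount factor $1-1/H$. Then successive approximations on the new chain, started from the value of a stationary halting policy, finds the original optimal value to within $\varepsilon$ in $n^{O(1)}\log(H/\varepsilon)$ steps. When $H$ may be as large as $2^n$, the order $\log n$ of the exponent is best possible among reward-independent recursions formed from affine functions by maxima and nonnegative linear combinations.

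## 1. Introduction

Consider a finite Markov decision chain of size $n$ whose rewards are at most one in absolute value, and in which an individual's expected lifetime is at most $H$ under every stationary policy. The chief example is a chain with discount factor $1-1/H$. Successive approximations finds the optimal value to within $\varepsilon$ in $O(H\log(H/\varepsilon))$ steps, and in general the factor $H$ is needed [12]. This factor can be exponential in the number of digits of the data.

Erickson [7] identified the case in which the method terminates. With real rewards, and starting from the value of a stationary halting policy, it does so exactly when some optimal stopping policy is stationary and halting. The number of steps is then at most the number of states, however large $H$ is. Thus the horizon is harmless when the graph of an optimal decision has no circuits.

This paper addresses two questions raised by that result. Can an arbitrary chain be rewritten, before its rewards are known, so that successive approximations is almost as insensitive to the horizon? If so, how large must the new chain be?

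Several lines of work seek such a speedup. Adaptive aggregation [3] and temporally extended actions [2], [11], [13] can accelerate convergence greatly, but their benefit depends on the chain and on the aggregates or actions chosen. The closest worst-case result that I know is that of Chatterjee, JafariRaviz, Saona and Svoboda [5]. By guessing the values of selected states, they obtain a subexponential number of updates for Markov chains without decisions. Recursions that use only maxima and nonnegative combinations have also been studied as input-convex networks by Hertrich and Loho [9], and as tropical circuits with scalar gates by Hertrich and Stargalla [10]. Both papers prove lower bounds for combinatorial problems. I know of no earlier such recursion for general discounted chains whose length is quasi-polynomial in $n$ and $\log H$.

Section 3 concerns a single Markov chain that eventually stops. We show that it is the image of a chain on a tree of polynomial size and logarithmic depth. Summing out the returns to ancestors factors the lifted chain into matrices that, after one diagonal scaling, are polynomially conditioned. Neither reversibility nor a lower bound on the positive probabilities is assumed. The ingredients include state elimination [8] and the scarcity of records in a random order, which Cohen [6] used for reachability problems.

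The main result, Theorem 4.3, is in Section 4. It answers the first question affirmatively with an explicit branching chain of size $(n\log H)^{O(\log n)}$, on which $n^{O(1)}\log(H/\varepsilon)$ steps suffice. A state of this chain is a signed population on $O(\log n)$ original states. Its negative entries cancel returning individuals, so that a circuit can be traversed many times in one step. Only an optimal policy need have lifetime at most $H$, and the rewards of other actions may be minus infinity. The bound recalls the quasi-polynomial enlargement of parity games by Calude et al. [4], although the construction is different.

Section 5 shows that the order of the exponent cannot be improved. These results concern the power of dynamic programming recursions. The constants in our exponents are large, and we do not claim an algorithm faster than linear programming.

## 2. Preliminaries

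A *branching Markov decision chain* has finitely many states $s$, with disjoint nonempty finite action sets $A_s$. An individual using action $a$ earns $r(a)\in[-\infty,\infty)$ and generates an expected number $p(t|a)\ge0$ of individuals in state $t$. Call $t$ a *successor* of $a$ if this *rate* is positive. The chain is *ordinary* if $\sum_tp(t|a)\le1$ for all $a$, the deficit being the probability of stopping. Its *size* $n$ is the total number of states, actions and positive rates. Writing $e_s$ for a unit row vector, put
$$d_a=e_s-\sum_tp(t|a)e_t\qquad(a\in A_s).$$

A *decision* $\delta$ selects an action in each state, and so determines a reward vector $r_\delta$ and a rate matrix $P_\delta$. Its *lifetime* is the largest entry of $\sum_{i\ge0}P_\delta^i\mathbf 1$. If that is finite, its *value* is $v_\delta=\sum_{i\ge0}P_\delta^ir_\delta$. A policy is *halting* if the expected population is zero after finitely many steps, and *stopping* if the expected population tends to zero. *Successive approximations* iterates the operator $\mathcal Rv=\max_\delta(r_\delta+P_\delta v)$.

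Call $r$ *$H$-admissible* if some decision $\delta$ has lifetime at most $H$, $\|r_\delta\|_\infty\le1$ and $\mathcal Rv_\delta=v_\delta$. Then $v^*=v_\delta$ satisfies
$$\|v^*\|_\infty\le H,\qquad d_av^*\ge r(a)\ \text{ for all }a,\ \text{ with equality for the actions of }\delta. \tag{1}$$
Iterating these inequalities shows that $v^*$ is the optimal stopping value. If every decision has lifetime at most $H$, then every $r$ with $\|r\|_\infty\le1$ is $H$-admissible. This is because such a chain has a decision whose value is a fixed point of $\mathcal R$ [14].

A *halting scheme of length* $m$ is a list of $m$ functions of $r$, each of which is

- an affine function,
- the maximum of two earlier terms, or
- a nonnegative linear combination of two earlier terms.

Its *output* is the last term. The coefficients are arbitrary reals that may depend on the rates but not on $r$. A scheme is a branching chain in which every policy halts. Conversely, consider a branching chain of size $n'$ with fixed rates, and with rewards and initial vector affine in $r$. Then $t$ steps of successive approximations, or of its Gauss-Seidel version, form a scheme of length $O(tn')$.

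Throughout, $H\ge2$ and $\log$ has base two. In Sections 3 and 4,
$$k=\lceil2\log(n(n+1))\rceil,\qquad L=64^k,\qquad J=L^kH .$$
Thus $k\ge6$ and $L=n^{O(1)}$.

## 3. Lifting a Stopping Decision to a Tree

Fix a substochastic matrix $P$ on at most $n$ states, with lifetime at most $H$. Given a numbering $1,\dots,S$ of the states, let $\varphi(u,w)$ be the probability that the chain started at $u$ visits $w$, and does so before visiting any larger state. Time zero counts, so $\varphi(w,w)=1$ and $\varphi(u,w)=0$ for $u>w$.

**Lemma 3.1.** (A Numbering With Few Records)

*The states can be numbered so that $\sum_w\varphi(u,w)\le k/2$ for every $u$.*

**Proof.** Let $R$ count the states that a path visits before any larger state. The sum in question is $E_uR$. Fix a path with $l$ distinct states, and number the states uniformly at random. The events that its $i$-th distinct state is counted are independent and have probabilities $1/i$. Hence the mean of $2^R$ is $\prod_{i\le l}(1+1/i)=l+1$. Some numbering therefore has $\sum_uE_u2^R\le n(n+1)$. Now apply Jensen's inequality. Q.E.D.

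Fix this numbering and put $U_w=\{u:\varphi(u,w)\ge1/2\}$. Each state lies in at most $k$ of these sets.

A *node* is a nonempty sequence $x=(w_1,\dots,w_j)$ such that $w_1>\dots>w_j$ and $w_i\in U_{w_h}$ whenever $h\le i$. Its *position* is $w_j$. Since the position lies in every $U_{w_h}$, each node has length $|x|\le k$, and there are at most $n2^k\le4^k$ nodes.

Write $y\preceq x$ if $y$ is a prefix of $x$, and $y\prec x$ if it is a proper prefix. Let $T_y$ be the set of nodes with prefix $y$, where $y$ may be empty. The *parent* of a node is obtained by deleting its last entry.

Define the *lifted chain*, with matrix $Q$, as follows. From $x=(w_1,\dots,w_j)$, draw the next position $t$ according to row $w_j$ of $P$. Let $i\ge0$ be the largest index with $t\in U_{w_1}\cap\dots\cap U_{w_i}$. Move to $(w_1,\dots,w_i)$ if $i\ge1$ and $t=w_i$, and to $(w_1,\dots,w_i,t)$ otherwise.

The positions form the original chain, so $Q$ has lifetime at most $H$. The parent of the new node is always a prefix of the old node. Consequently, **$T_y$ can be entered only at $y$**. Below, stopping counts as leaving every set.

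Let $q_x>0$ be the probability that the chain started at $x$ leaves $T_x$ before returning to $x$. Define four matrices indexed by nodes.

- $D$ is diagonal, with entries $q_x$.
- $N(x,x')=Q(x,x')/q_x$ if $x'\not\preceq x$, and $N(x,x')=0$ otherwise.
- For $y\preceq x$, $B(x,y)$ is the probability that the chain started at $x$ leaves $T_z$ before visiting $z$, for every $z$ with $y\preceq z\prec x$. The other entries are zero.
- Row $x$ of $\Delta$ is $e_x-e_{\mathrm{parent}(x)}$, with the second term omitted if $|x|=1$.

Call a matrix *triangular* if its $(x,y)$ entry vanishes unless $y\preceq x$. Products and inverses of triangular matrices are triangular. Both $B$ and $\Delta$ are triangular with unit diagonal.

**Lemma 3.2.** (Factorization)

*We have*
$$I-Q=D(I-N)B\Delta. \tag{2}$$
*Moreover, $G=\sum_{i\ge0}N^i$ converges, and its entries are at most $H$.*

**Proof.** Column $y$ of $\Delta^{-1}$ is the indicator of $T_y$. So (2) says that
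$$1_{\{x\in T_y\}}-Q(x,T_y)=q_xB(x,y)-\sum_{x'\not\preceq x}Q(x,x')B(x',y). \tag{3}$$
If $x\notin T_y$, both sides equal $-Q(x,y)$.

Suppose $x\in T_y$. An excursion from $x$ back to $x$ within $T_x$ does not affect the event defining $B(x,y)$. Hence $q_xB(x,y)$ is the probability that, for every $z$ with $y\preceq z\preceq x$, the chain leaves $T_z$ before visiting $z$ at a positive time.

Condition on the first step. If it leaves $T_y$, the event occurs. If it goes to a prefix of $x$ in $T_y$, the event fails. Otherwise it goes to some $x'\in T_y$ with $x'\not\preceq x$. The prefixes $z$ of $x$ for which $T_z$ has not been left are then exactly the proper prefixes of $x'$, so the conditional probability is $B(x',y)$. This proves (3).

Next, start at $x$, and let $\tau$ be the first time the chain is at a proper prefix $z$ of $x$ without having left $T_z$. The node occupied at time $\tau$ is the longest proper prefix for which this ever happens. Subtracting consecutive entries of row $x$ of $B$ shows that row $x$ of $B\Delta$ is $e_x$ minus the possibly defective distribution of that node.

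It follows that row $x$ of $B\Delta(I-Q)^{-1}$ gives the expected numbers of visits before $\tau$. Thus $(I-N)^{-1}=B\Delta(I-Q)^{-1}D$ has entries in $[0,H]$. Since $N\ge0$, this nonnegative inverse bounds the partial sums of $\sum_iN^i$, and so equals their limit. Q.E.D.

Let $G_y$ be the sum of the powers of the restriction of $N$ to $T_y$. Its entries are total weights of walks in $T_y$, where a walk's weight is the product of its entries of $N$. No walk of positive weight steps from $T_y$ to $y$.

For a node $x$ with parent $y$, start the lifted chain at $x$ and kill it when it leaves $T_y\setminus\{y\}$. Let $\kappa_x\ge1$ be its expected number of *sojourns* in $T_x$, that is, of maximal time intervals spent there. For any $y\preceq x$, put
$$\Pi(y,x)=\prod_{y\prec z\preceq x}\kappa_z .$$

**Lemma 3.3.** (Polynomial Bound on Returns)

*If $y\prec x$, then $G_y(x,x)\le\Pi(y,x)\le8^k$.*

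**Proof.** First let $y$ be the parent of $x$. The proof of Lemma 3.2 applies to the killed chain on $T_y\setminus\{y\}$, with the same values of $q$ and $N$. For that chain, row $x$ of $B\Delta$ is $e_x$. Hence $G_y(x,x)$ is $q_x$ times the expected number of visits to $x$. Each sojourn in $T_x$ starts at $x$ and contains $1/q_x$ such visits on average, so $G_y(x,x)=\kappa_x$.

Otherwise, let $z$ be the child of $y$ with $z\prec x$. Let $F$ be the total weight of the walks in $T_z$ from $z$ that reach $x$ for the first time at their end. Splitting closed walks at their last visit to $z$, if any, gives
$$G_y(x,x)=G_z(x,x)\,[1+G_y(x,z)F].$$
Concatenating one of these first-passage walks with a walk from $x$ to $z$ gives a nontrivial closed walk at $z$, and this map is injective. So the bracket is at most $G_y(z,z)=\kappa_z$. Induction yields the first inequality.

For the second, let $x=(w_1,\dots,w_j)$, $u=w_j$ and $w_0=S+1$. We claim that
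$$\kappa_x\le\prod_{u\le w<w_{j-1}}(1+2\varphi(u,w)). \tag{4}$$
For $u\le w<w_{j-1}$, let $\kappa^w$ be the expected number of sojourns that the killed chain begins before its position exceeds $w$. If the chain leaves $T_x$ and survives, its new position is outside $U_u$. It then returns to $u$ before exceeding $u$ with probability less than $1/2$. Hence $\kappa^u\le2$.

Now let $w>u$. Until the position first reaches or exceeds $w$, the expected number of sojourns is $\kappa^{w-1}$. With probability at most $\varphi(u,w)$, the chain is then alive at position $w$. Its node must be $x'=(w_1,\dots,w_{j-1},w)$.

No sojourn in $T_x$ begins while the chain is in $T_{x'}$. If it leaves $T_{x'}$ and survives, its position is outside $U_w$. It then makes at most $\kappa^{w-1}$ further sojourns on average before reaching or exceeding $w$. It is back at $x'$ at that time with probability less than $1/2$. Summing the geometric series gives
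$$\kappa^w\le\kappa^{w-1}+2\varphi(u,w)\kappa^{w-1},$$
which proves (4).

Finally, $u\in U_{w_i}$, so for $w\ge w_i$,
$$\varphi(u,w)\ge\varphi(u,w_i)\varphi(w_i,w)\ge\tfrac12\varphi(w_i,w).$$
Apply (4) to each nonempty prefix of $x$. The ranges $w_i\le w<w_{i-1}$ are disjoint, and therefore
$$\Pi(y,x)\le\exp\Big(4\sum_w\varphi(u,w)\Big)\le e^{2k}\le8^k.\qquad\text{Q.E.D.}$$

Given positive weights $m_x$, define the matrix norm
$$\|X\|=\max_x\sum_y|X(x,y)|\,m_y/m_x,$$
and call $X(x,y)m_y/m_x$ a *scaled entry* of $X$.

**Theorem 3.4.** (Polynomial Conditioning)

*There are weights $m_x\in[1/J,1]$ for which $\|N\|$, $\|G\|$, $\|B\|$ and $\|B^{-1}\|$ are all at most $L$.*

**Proof.** We use the following elementary inequality. If $X\ge0$, $W=\sum_iX^i$ converges, $h\ge0$ and $Xh\le h$, then
$$W(z,x)h_x\le h_zW(x,x). \tag{5}$$
Indeed, $W(z,x)/W(x,x)$ is the weight of the first-passage walks from $z$ to $x$. Iterating $h\ge Xh$ until $x$ is reached gives (5).

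Put $c_x=4^{k(k-|x|)}$, $f=cG$ and $m_x=1/f_x$. Then $1\le f_x\le4^{k^2}H\le J$ and $fN\le f$. So the scaled entries of $N$ are at most one. By (5) applied to the transpose of $N$, and by Lemma 3.3, those of $G$ are at most $8^k$. There are at most $4^k$ nodes, which gives the first two bounds.

Let $y\prec x$ be nodes. Splitting walks at their last visit to $y$, if any, gives
$$f_x=f_yG_y(y,x)+\sum_{z\in T_y\setminus\{y\}}c_zG_y(z,x).$$
The coefficients $c_z$ in this sum total at most $c_y\le f_y$. By (3), the vector $h=B(\cdot,y)$ satisfies $Nh\le h$ on $T_y$, and its entries lie in $[0,1]$. Hence (5) yields
$$f_xB(x,y)\le2f_yG_y(x,x)\le2f_y\Pi(y,x).$$
Thus the scaled $(x,y)$ entry of $B$ is at most $2\Pi(y,x)$, and $\|B\|\le2k8^k\le L$.

Now expand $B^{-1}=\sum_i(I-B)^i$. Its $(x,y)$ entry is a signed sum over chains of prefixes from $x$ to $y$. Along each chain, the factors $\Pi$ multiply to $\Pi(y,x)$. The factors of two, summed over all chains, contribute at most $3^k$. Therefore $\|B^{-1}\|\le k3^k8^k\le L$. Q.E.D.

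## 4. The Enlarged Chain and Convergence of Successive Approximations

The tree of Section 3 depends on the decision, and an optimal decision is not known. We now construct one chain that contains a rounded copy of the factorization for every decision of lifetime at most $H$. The trees enter only into its analysis.

Start with an ordinary chain. Replace each action having more than two successors by a sequence of two-way random choices, using auxiliary states with one zero-reward action each. This preserves the values at the original states, and it preserves admissibility if $H$ is replaced by $nH$. That replacement does not affect our asymptotic bounds. We may therefore assume that there are at most $n$ states and $n$ actions, and that each action has at most two successors.

Let $\eta=L^{-7}$. Let $\Gamma$ consist of zero and the numbers $(1+\eta)^i$ with $|i|\le i_0$, where $i_0$ is the least integer with $(1+\eta)^{i_0}\ge J/\eta$. Then $|\Gamma|\le n^{O(1)}\log H$. Both neighbors in $\Gamma$ of a number $\theta\in[0,J/\eta]$ differ from it by at most
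$$\eta\theta+\eta/J. \tag{6}$$
Here a point of $\Gamma$ is its own neighbor on both sides.

**Construction.** A state of the *enlarged chain* is a list
$$g=(w_1,\dots,w_j;\theta_1,\dots,\theta_j),\qquad1\le j\le k,$$
of distinct original states $w_i$, in any order, and *coordinates* $\theta_i\in\Gamma$. It represents the signed population
$$b(g)=\sum_{i=1}^j\theta_i(e_{w_i}-e_{w_{i-1}}),\qquad e_{w_0}=0.$$
In particular, $b(s;1)=e_s$. There are three kinds of action at $g$.

- *Quit.* Earn $-H\|b(g)\|_1$ and generate nothing.
- *Push.* Choose $a\in A_{w_j}$. For each successor $t$ of $a$, choose an enlarged state $g_t$ or choose nothing. Put $\beta=d_a+\sum_tp(t|a)b(g_t)$, summing over the states chosen.
- *Split.* Choose an enlarged state $g'$, and put $\beta=b(g')$.

A push or split is available only if $\theta_j>0$, $\beta$ vanishes outside $\{w_1,\dots,w_j\}$, and $\beta(w_j)>0$. In that case let $\lambda=\theta_j/\beta(w_j)$. The *remainder* has a unique expression
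$$b(g)-\lambda\beta=\sum_{i<j}\theta_i'(e_{w_i}-e_{w_{i-1}}).$$
We also require that every $\theta'_i$ lie in $[0,J/\eta]$.

A push earns $\lambda r(a)$ and generates each chosen $g_t$ at rate $\lambda p(t|a)$. A split earns zero and generates $g'$ at rate $\lambda$. If $j>1$, either action also generates one *remainder individual* on the list $(w_1,\dots,w_{j-1})$. Its coordinates are obtained by rounding the $\theta_i'$ independently to their neighbors in $\Gamma$, with the probabilities that preserve their means.

Thus every push satisfies the exact identity
$$b(g)=\lambda d_a+\sum_{g'}(\text{rate of }g')\,b(g'), \tag{7}$$
and every split satisfies it without the term $\lambda d_a$.

There are at most $k(n|\Gamma|)^k$ enlarged states. An action is specified by at most three enlarged states and one original action, and it has at most $2^k+2$ successors. So the enlarged chain has size $(n\log H)^{O(\log n)}$. It can be listed with a number of arithmetic operations and comparisons of the same order.

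**Example.** *Summing a circuit.* Suppose action $a$ leads from state 1 to state 2, and action $a'$ leads back, each with probability $\gamma<1$. Assume $1-\gamma\in\Gamma$. The enlarged state $g=(2,1;1-\gamma,1)$ represents $e_1-\gamma e_2=d_a$, so pushing $a$ there earns $r(a)$ and leaves remainder zero. At $(2;1)$, push $a'$ and choose $g$. Then $\beta=(1-\gamma^2)e_2$. These two steps earn $(r(a')+\gamma r(a))/(1-\gamma^2)$, which is the value of traversing the circuit forever.

Quitting everywhere is a stationary halting policy. Let $V^0$ be its value, and let $V^t$ be the successive approximations from $V^0$ in the enlarged chain.

**Lemma 4.1.** (Monotone Lower Bounds)

*If $r$ is $H$-admissible, then $V^t(g)\le V^{t+1}(g)\le b(g)v^*$ for all $t$ and $g$.*

**Proof.** Quitting is available, so $V^1\ge V^0$, and monotonicity gives the first inequality. By (1) and (7), the enlarged optimal return operator does not increase the vector $g\mapsto b(g)v^*$. This vector dominates $V^0$, and hence every $V^t$. Q.E.D.

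Now fix a decision $\delta$ of lifetime at most $H$, and apply Section 3 to $P_\delta$. Rounding $B$ directly could introduce negative rates. We first perturb $B$ so as to leave a positive surplus at every proper prefix.

**Lemma 4.2.** (Factorization With Entries in the Grid)

*There are a triangular matrix $C$, with unit diagonal and entries in $\Gamma$, and a triangular matrix $Y\ge0$, with zero diagonal, such that:*

*(a) $B=(I-Y)C$, $\|Y\|\le1/2$, $\|C\|\le2L$ and $\|C^{-1}\|\le4L$.*

*(b) $Z=(I-N)Y$ is triangular, $\|Z\|\le L$ and $Z(x,x)\le0$.*

*(c) $Z(x,y)m_y\ge m_x/(2L^2)$ for all nodes $y\prec x$.*

**Proof.** Regard $m$ as a column vector and let $\mu=Gm$. Then $m\le\mu\le Lm$ and $(I-N)\mu=m$. Put
$$Y_0(x,y)=L^{-2}\mu_x/m_y\quad\text{for }y\prec x,$$
with zeros elsewhere. Then $\|Y_0\|\le k/L\le1/4$. For $y\prec x$, the scaled entry of $Y_0$ is at least $L^{-2}$. So is that of $(I-N)Y_0$, since
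$$((I-N)Y_0)(x,y)\ge L^{-2}(\mu-N\mu)_x/m_y=L^{-2}m_x/m_y.$$

The matrix $C_0=(I-Y_0)^{-1}B$ is nonnegative and triangular, with unit diagonal. Both it and its inverse have norm at most $2L$. Its entries are at most $2LJ$, so we may round them down to $\Gamma$ to obtain $C$. Then $\|C\|\le2L$. By (6),
$$\|C-C_0\|\le2\eta L+k\eta\le3\eta L,$$
and hence $\|C^{-1}\|\le4L$.

Set $Y=I-BC^{-1}$, which is triangular with zero diagonal. We have
$$Y-Y_0=(I-Y_0)(C-C_0)C^{-1}.$$
Thus $\|Y-Y_0\|\le24\eta L^2$ and $\|(I-N)(Y-Y_0)\|\le48\eta L^3$. Both bounds are less than $L^{-2}/2$. This proves $Y\ge0$, (a) and (c).

If $N(x,x')>0$, every proper prefix of $x'$ is a prefix of $x$. Therefore $NY$ is triangular. Finally, $Z(x,x)=-(NY)(x,x)\le0$ and $\|Z\|\le(1+L)/2$. Q.E.D.

**Theorem 4.3.** (Logarithmic Dependence on the Horizon)

*For every ordinary chain of size $n$ and every $H\ge2$, the enlarged chain has size $(n\log H)^{O(\log n)}$, and its states, actions and rates do not depend on $r$. For each $0<\varepsilon\le1$ there is a $t_0\le n^{O(1)}\log(H/\varepsilon)$ such that*
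$$0\le v_s^*-V^t(s;1)\le\varepsilon$$
*for every $H$-admissible $r$, every original state $s$ and every $t\ge t_0$. The implied constants are absolute.*

**Proof.** Only the upper bound on the error remains to be proved. Take $\delta$ as in (1). For a node $x$, let $g_x$ be the enlarged state with list $x$ whose coordinates are the $C(x,y)$, $y\preceq x$. In particular, $g_{(s)}=(s;1)$.

By Lemmas 3.2 and 4.2,
$$I-Q=D(I-N-Z)C\Delta.$$
Take row $x$ of this identity, and replace each node's unit vector by that of its position. Let $a$ be the action of $\delta$ at the position of $x$, and put $\sigma_x=1-Z(x,x)\in[1,2L]$. We obtain
$$d_a+\sum_{x'\not\preceq x}Q(x,x')b(g_{x'})=q_x\Big(\sigma_xb(g_x)-\sum_{y\prec x}Z(x,y)b(g_y)\Big). \tag{8}$$
The left side is the vector $\beta$ of a push at $g_x$. The right side shows that $\beta$ has the required support and that $\lambda=1/(q_x\sigma_x)$. This push generates $g_{x'}$ at rate $N(x,x')/\sigma_x$, and its remainder is
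$$\sum_{y\prec x}\xi_yb(g_y),\qquad\xi_y=Z(x,y)/\sigma_x.$$
For a row vector, write $|\xi|=\sum_y|\xi_y|m_y$, so that $|\xi X|\le|\xi|\,\|X\|$. Lemma 4.2 gives
$$|\xi|\le Lm_x,\qquad\xi_ym_y\ge m_x/(4L^3)\quad(y\prec x). \tag{9}$$

We next resolve the remainder by splits. A remainder individual has a proper prefix $y$ of $x$ as its list. Write its coordinate vector as $\xi'C$, where $\xi'$ is supported on the prefixes of $y$. Splitting with $g_y$ generates $g_y$ at rate $\xi'_y$. The new remainder, before rounding, is obtained by deleting the entry $\xi'_y$. Continue in this way until the list is empty.

To see that all these actions are available, suppose a remainder has $\xi'\ge0$ and $|\xi'|\le2Lm_x$. Its coordinates are nonnegative, and $|\xi'C|\le4L^2m_x$. Each is therefore at most $4L^2J\le J/\eta$. By (6), any outcome of the rounding changes $\xi'$ by a vector of norm at most
$$(4\eta L^2+k\eta)m_x\|C^{-1}\|\le20\eta L^3m_x.$$
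There are at most $k$ roundings, and $20k\eta L^3\le1/(8L^3)$. By (9) and induction, every undeleted entry stays positive and the norm stays at most $2Lm_x$. So the push and all subsequent splits are available, whatever the outcomes of the roundings.

Rounding preserves means, and $\xi'$ is linear in the coordinates. Hence the splits generate $g_y$ at total rate exactly $\xi_y$. In at most $k$ generations, an individual at $g_x$ is thus replaced by individuals at the states $g_y$, at rates given by row $x$ of the nonnegative matrix
$$K=I-\operatorname{diag}(\sigma)^{-1}(I-N-Z).$$

Put $E^t(g)=b(g)v^*-V^t(g)$. By (7) and the equalities in (1), each action just used satisfies
$$E^{t+1}(g)\le\sum_{g'}(\text{rate of }g')E^t(g').$$
The errors are nonincreasing in $t$ by Lemma 4.1. Consequently,
$$E^{t+k}(g_x)\le\sum_yK(x,y)E^t(g_y). \tag{10}$$

Let $\nu=(I-Y)^{-1}Gm$. Then $m\le\nu\le2Lm$ and $(I-N-Z)\nu=(I-N)(I-Y)\nu=m$. Therefore
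$$(K\nu)_x=\nu_x-m_x/\sigma_x\le\Big(1-\frac1{4L^2}\Big)\nu_x.$$
Initially,
$$E^0(g_x)\le2H\|b(g_x)\|_1\le4H\sum_yC(x,y)\le8HLJ\nu_x.$$
Iterating (10) now gives
$$E^{ik}(g_x)\le16HL^2J\Big(1-\frac1{4L^2}\Big)^i.$$
Take $t_0=k\lceil4L^2\ln(16HL^2J/\varepsilon)\rceil$ and $x=(s)$. Q.E.D.

**Corollary 4.4.** (Approximation by Halting Schemes)

*Suppose every decision of a branching chain of size $n$ has lifetime at most $H$. For each state $s$ and $0<\varepsilon\le1$, there is a halting scheme of length $(n\log H)^{O(\log n)}\log(2/\varepsilon)$ whose output is within $\varepsilon$ of $v_s^*$ for all $r$ with $\|r\|_\infty\le1$.*

**Proof.** For an ordinary chain, write out the iterations in Theorem 4.3. For a branching chain, use the positive similarity transformation of [14]. Let $h$ be the optimal value for unit rewards. Then $1\le h_s\le H$ and $h_s\ge1+\sum_tp(t|a)h_t$ for $a\in A_s$. The rates $p(t|a)h_t/h_s$ and rewards $r(a)/h_s$ define an ordinary chain with row sums at most $1-1/H$ and optimal values $v_s^*/h_s$. Apply Theorem 4.3 to it with accuracy $\varepsilon/H$. Q.E.D.

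**Remark.** These schemes are input-convex maxout networks in the sense of [9], with biases. Thus, for fixed discounted dynamics, such networks approximate the optimal value as a function of the rewards with size quasi-polynomial in $n$ and $\log H$.

## 5. Sharpness of the Exponent

For $H\le2^n$ and $\varepsilon=1$, Corollary 4.4 gives length $n^{O(\log n)}$. We show that this has the right order. In this section, unmarked norms are $\ell_1$ norms. A *flow* is a nonnegative vector $\zeta$ indexed by actions, and $\partial\zeta=\sum_a\zeta(a)d_a$.

The first lemma extracts flows from an arbitrary scheme. Its use of negative unit rewards is related to the normalization in [9, Proposition 3.2].

**Lemma 5.1.** (Flows Carried by a Scheme)

*Suppose all row sums equal $1-1/H$ and every state has at least two actions. Suppose a scheme of length $m$ is within one of $v_s^*$ whenever $\|r\|_\infty\le1$. Then there is a set $\mathcal B$ of at most $3mn$ row vectors such that, for every decision $\delta$, there are flows $\zeta_1,\dots,\zeta_l$, $l\le mn$, with the following properties.*

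*(a) Each flow is zero, a nonnegative combination of two earlier flows, or an earlier flow plus a nonnegative multiple of a unit vector.*

*(b) Let $\omega_i$ be the total coefficient with which $\zeta_i$ occurs when $\zeta_l$ is expanded by these rules. Then $\omega_i\|\partial\zeta_i-b_i\|=O(n^2)$ for some $b_i\in\mathcal B$.*

*(c) $\|\zeta_l\|=H+O(n)$, $\|\partial\zeta_l\|=O(n^2)$, and $\zeta_l(a)\le10$ for every action $a$ not used by $\delta$.*

**Proof.** Let $r^0$ be zero on the actions of $\delta$ and $-1/2$ elsewhere. At every maximum in the scheme, select an argument that attains it at $r^0$. This replaces each term $g$ by an affine function $\hat g\le g$, with equality at $r^0$.

The gap $\gamma_g=g-\hat g$ vanishes at affine terms and respects linear combinations. At a maximum with selected argument $g'$, it satisfies $\gamma_g=\gamma_{g'}+(g-g')$. Let $F$ be the output, and let $\omega_g$ be the total coefficient of $g$ in its selected expansion. Then $\omega_g\gamma_g\le\gamma_F$.

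Consider the following test rewards: $0$; $\mathbf 1$; $-e_a$ for $a$ not used by $\delta$; and $r^t=(d_a(t))_a$ for each state $t$. Adding a multiple of $\mathbf 1$ or $r^t$ to the rewards changes the values of all decisions equally. So for each test reward $r$, the decision $\delta$ is optimal at $r$, at $r^0$ and at $r'=(5r^0-r)/4$. All three lie in the unit cube.

The affine function $\hat F-(v_\delta)_s$ is at least $-1$ at $r^0$, and at most $1$ at $r$ and $r'$. Since $r=5r^0-4r'$, it is at least $-9$ at $r$. Hence $\omega_g\gamma_g(r)\le\gamma_F(r)\le10$ for every test reward.

Define $\zeta_g(a)=\gamma_g(-e_a)$. For any function $h$ of the rewards, define a row vector by
$$(\mathcal Lh)(t)=h(r^t)-h(0)+\sum_ad_a(t)[h(-e_a)-h(0)].$$
The operator $\mathcal L$ annihilates affine functions. So $\mathcal L\gamma_g=\mathcal Lg$, which does not depend on $\delta$. The bounds at $0$ and $r^t$ give $\omega_g\|\partial\zeta_g-\mathcal Lg\|=O(n^2)$.

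At a maximum, the increment $\zeta_g-\zeta_{g'}$ is nonnegative and depends only on $g$ and $g'$. Add it one coordinate at a time. Let $\mathcal B$ contain every $\mathcal Lg$. For both arguments $g'$ of each maximum, include also $\mathcal Lg'$ plus the image under $\partial$ of each partial increment. The inserted flows have weight $\omega_g\le\omega_{g'}$, so (a) and (b) follow.

Every action can be avoided, so $|F(-e_a)|\le1$ for all $a$. Also $F(0)$ and $F(r^t)$ are $O(1)$. Thus $\|\mathcal LF\|=O(n^2)$, and hence $\|\partial\zeta_F\|=O(n^2)$. Moreover,
$$\|\zeta_F\|=\hat F(\mathbf 1)-\hat F(0)+\sum_a[F(-e_a)-\hat F(0)]=H+O(n).$$
The test rewards $-e_a$ give the last assertion of (c). Q.E.D.

**Theorem 5.2.** (Necessity of Quasi-Polynomial Length)

*There is a constant $c>0$ such that, for infinitely many $n$, some chain of size $n$ with discount factor $1-1/H$, $H\le2^n$, has the following property. For each state $s$, every halting scheme that is within one of $v_s^*$ for all $\|r\|_\infty\le1$ has length at least $n^{c\log n}$.*

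**Proof.** Here let $k$ be a large multiple of six, and put
$$M=2^{2k+3},\qquad\Lambda=2^{k^2},\qquad H=\Lambda^{(k+1)M+1}.$$
Let $W$ be the set of binary words of length at most $k$. Call a word *full* if its length is $k$, and *short* otherwise. Give each $x\in W$ the menu
$$\Theta_x=\{\Lambda^{-(k-|x|)M-i}:1\le i\le M\}.$$

The states are the pairs $(x,j)$ with $x$ full and $1\le j\le k$. Write $x^j$ for the prefix of $x$ of length $j-1$. An action at $(x,j)$ is a pair $(\lambda,\lambda')\in\Theta_x\times\Theta_{x^j}$. It increases $j$ cyclically with probability $\lambda$, flips the bit $x_j$ with probability $\lambda'$, stops with probability $1/H$, and otherwise does nothing. The size is $n=\Theta(k2^{5k})$, and $\log H\le n$.

Suppose there is a scheme of length $m\le2^{k^2/7}$, and take $\mathcal B$ from Lemma 5.1. It suffices to derive a contradiction.

Choose $\lambda_x\in\Theta_x$ independently and uniformly, and let $\delta$ use $(\lambda_x,\lambda_{x^j})$ at $(x,j)$. For a row vector $b$, define a vector $X(b)$ with one block for each word. For full $x$, the block is $(b(x,1),\dots,b(x,k))/\lambda_x$. For short $x$, it is the sum of $b$ over the states whose word begins with $x0$, divided by $\lambda_x$.

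If more than $k/6$ blocks have norm exceeding $\|X(b)\|/\Lambda$, then some $k/6+1$ nonzero block norms have all their ratios in $(1/\Lambda,\Lambda)$. Given the rate of one of these blocks, at most two rates of each other block permit this. The probability is therefore at most
$$|W|^{k/6+1}(2/M)^{k/6}\le2^{k-k^2/6}<1/(3mn).$$
Fix rates for which this event occurs for no $b\in\mathcal B$. Take the flows that Lemma 5.1 provides for $\delta$.

The menus of shorter words consist of smaller numbers. So for the action $a$ of $\delta$ at $(x,j)$, the vector $X(d_a)$ is within $n^{O(1)}/\Lambda$ of the vector having
$$(-1)^{x_j}\text{ in block }x^j,\qquad e_j-e_{j+1}\text{ in block }x, \tag{11}$$
and zeros elsewhere. For any $b$, we have $\|X(b)\|\le n^{O(1)}\|b\|H/\Lambda$.

Call a quantity *negligible* if it is at most $n^{O(1)}H/\Lambda$. Since $\omega_i\zeta_i\le\zeta_l$, Lemma 5.1(c) gives $\omega_i\|X(\partial\zeta_i)\|\le n^{O(1)}H$. Let $X_i$ retain only the $k/6$ largest blocks of $X(b_i)$. By Lemma 5.1(b) and the choice of rates,
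$$\omega_i\|X(\partial\zeta_i)-X_i\|\ \text{ is negligible.} \tag{12}$$

We now use locally consistent assignments, as in the characterization of resolution width in [1]. An *assignment* on a set of words gives each short word $y$ in the set a sign $\rho_y$, and thereby *claims* that sign for $y$. It gives each full word $x$ in the set a vector $\tau_x\in\{-1,1\}^k$ with positive mean $\bar\tau_x$. For each $j$ with $\tau_x(j)=1$, this claims the sign $(-1)^{x_j}$ for $x^j$. The assignment is *consistent* if no word is claimed with both signs.

A consistent assignment on fewer than $k/2$ words extends to any further word. A new short word takes the sign already claimed for it, if any. For a new full word $x$, each old word forbids $\tau_x(j)=1$ for at most one $j$, so a majority of the positions remain available.

For an assigned full word, define $\rho_x\in\mathbb R^k$ by $\rho_x(1)=0$ and
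$$\rho_x(j+1)-\rho_x(j)=\tau_x(j)-\bar\tau_x,$$
with indices taken cyclically. All entries of $\rho$ are at most $2k$ in absolute value. If $x$ and $x^j$ are consistently assigned, the inner product of $\rho$ with (11) is
$$(-1)^{x_j}\rho_{x^j}-\tau_x(j)+\bar\tau_x\ge\bar\tau_x\ge1/k. \tag{13}$$

Put
$$\Psi_i=\min_\rho\rho\cdot X_i-\|\zeta_i\|/k,$$
where the minimum is over consistent assignments on the nonzero blocks of $X_i$. We compare $\Psi_i$ with its predecessors under the three rules of Lemma 5.1(a). In each case there is an error $\epsilon_i$ for which $\omega_i\epsilon_i$ is negligible.

- If $\zeta_i=0$, then (12) gives $\Psi_i\ge-\epsilon_i$.
- If $\zeta_i=\alpha\zeta_{i'}+\alpha'\zeta_{i''}$, extend a minimizing assignment to the at most $k/2$ blocks involved. Since $\omega_i\alpha\le\omega_{i'}$ and $\omega_i\alpha'\le\omega_{i''}$, (12) gives $\Psi_i\ge\alpha\Psi_{i'}+\alpha'\Psi_{i''}-\epsilon_i$.
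- If $\zeta_i=\zeta_{i'}+\alpha e_a$, then $\Psi_i\ge\Psi_{i'}-\epsilon_i$. To see this, extend a minimizing assignment to the blocks of $X_{i'}$. When $\delta$ uses $a$, extend it also to the two blocks in (11), and use (13) and $\omega_i\alpha=O(H)$. Otherwise $\omega_i\alpha\le10$, so the weighted contribution of $\alpha e_a$ is negligible.

Expanding these inequalities gives
$$\Psi_l\ge-\sum_i\omega_i\epsilon_i\ge-m\,n^{O(1)}H/\Lambda>-H/(2k)$$
for large $k$. But Lemma 5.1(c) and (12) show that $\|X_l\|$ is negligible, while $\|\zeta_l\|=H+O(n)$. Hence $\Psi_l<-H/(2k)$, a contradiction. Q.E.D.

**Remark.** Consider any enlargement whose rates do not depend on $r$, and whose rewards and initial vector are affine in $r$. To achieve error at most one on these chains for all $\|r\|_\infty\le1$, its size times its number of iterations must be $n^{\Omega(\log n)}$. So the number of iterations in Theorem 4.3 cannot be attained with size $(n\log H)^{o(\log n)}$.
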